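\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\FFD}{\mathsf{FFD}}
\newcommand{\FFDq}{\mathsf{FFDq}}
\newcommand{\OPT}{\mathsf{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the $11/9$ upper bound for the generalization of $\FFD$ to $q$BP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $q$-times bin packing ($q$BP), every item of a multiset $D$ has to be placed in $q$ different bins, and as few bins as possible are to be used. The algorithm $\FFDq$ generalizes First Fit Decreasing ($\FFD$). It reads the list $D_q$, made of $q$ sorted copies of $D$, and puts each item into the first bin that has room for it and holds no copy of it. Baghel stated the bound $\FFDq(D_q)\le\frac{11}{9}\OPT(D_q)+3q$ and treated some special cases. We prove that
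\[
\FFDq(D_q)\le \frac{11}{9}\OPT(D_q)+\frac{55}{36}\,q
\]
for every $D$ and every $q\ge1$. The proof is short and uses no earlier result, not even the classical $11/9$ theorem for $\FFD$. It splits the run into $q$ ordinary runs of $\FFD$ and analyzes them with a single table of five weights.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

An instance of \emph{$q$-times bin packing} ($q$BP) consists of a multiset $D$ of items, a bin capacity $S$ and an integer $q\ge1$. We seek the smallest number of bins, each loaded to at most $S$, such that
\begin{enumerate}
\item[C1:] no bin holds two copies of one item, and
\item[C2:] exactly $q$ copies of every item are packed.
\end{enumerate}
Baghel, Ravsky and Segal-Halevi \cite{BRSH24,BRSH26} introduced the problem as a model of fair electricity distribution.

For $q=1$ this is ordinary bin packing. There, First Fit Decreasing ($\FFD$) takes the items from largest to smallest and puts each into the earliest bin with enough room, opening a new bin if there is none. The algorithm $\FFDq$ makes $q$ such passes over $D$. It keeps all bins available throughout and skips those forbidden by C1.

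Baghel \cite{Bag26} stated the bound
\begin{equation}\label{eq:old}
\FFDq(D_q)\le\frac{11}{9}\OPT(D_q)+3q .
\end{equation}
His argument adapts Baker's analysis of $\FFD$ \cite{Bak85} to the whole run of $\FFDq$. It compares the second and third items of two packings by induction on $q$, and it uses a separate table of weights in each case. Two of Baker's four main cases are left open. The contributions of the present paper are these.
\begin{itemize}
\item We prove \eqref{eq:old} for all instances, with $\frac{55}{36}q$ in place of $3q$ (Theorem~\ref{thm:main}). The factor $11/9$ is best possible for every $q$ (Example~\ref{ex:tight}).
\item We dispose of the copies in a few lines: during one pass, the bins opened in that pass are filled exactly as by $\FFD$. No induction on $q$ is needed.
\item We analyze $\FFD$ from scratch. Apart from two immediate cases, one table of weights suffices, together with a rule that adds $1$ to certain weights. We use nothing about an optimal bin except that its items fit together.
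\end{itemize}
In \cite[Theorem~4.1]{Bag26}, the bound \eqref{eq:old} is written as a chain that passes through an auxiliary list $D'_q$. Our proof bypasses this list. Remark~\ref{rem:aux} says what it does and does not give for that intermediate step.

Section~\ref{sec:lit} reviews earlier proofs and names the ideas we take from them. Section~\ref{sec:def} fixes the notation, Section~\ref{sec:bound} contains the proof, and Section~\ref{sec:concl} concludes.

\section{Literature Review}
\label{sec:lit}

Johnson \cite{Joh73} proved $\FFD(D)\le\frac{11}{9}\OPT(D)+4$ by a very long case analysis; see also \cite{JDUGG74}. Baker \cite{Bak85} obtained the additive constant $3$ in 22 pages, and Yue \cite{Yue91} gave a shorter argument for the constant $1$. The optimal constant $6/9$ is due to D\'osa \cite{Dos07}, with a complete proof of 49 pages in \cite{DLHT13}. For $q=1$ the last two constants are better than ours. Applied to each pass, these theorems bound $\FFDq(D_q)$ in terms of $q\cdot\OPT(D)$, which can exceed $\OPT(D_q)$. What is needed is in effect a comparison of $\FFD$ with fractional packings, a question studied in \cite{CSB98}.

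Weighting functions, and the reduction to items larger than $2/11$ of the capacity, go back to \cite{Joh73,JDUGG74}. From Baker's proof, as presented in \cite{Bag26}, we take the breakpoints $(1-x)/j$, the separate count of transition bins, and the subtraction of the weight packed with a large item. The scale $36:44$, and the use of an actual item of the packing as a breakpoint, appear in D\'osa's proof \cite{Dos07,DLHT13}. We add the splitting into passes, a table that covers the whole nontrivial range at once, and the marking rule of Definition~\ref{def:marked}.

\section{Definitions and Notations}
\label{sec:def}

We scale the sizes so that $S=1$, and all sizes lie in $(0,1]$. The same letter denotes an item and its size, but different items of equal size remain different items. A set of items is \emph{feasible} if its total size is at most $1$. An item is \emph{large} if it exceeds $1/2$, and \emph{small} otherwise.

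The list $D_q$ consists of $q$ copies of $D$, one after another, each in the same non-increasing order. \emph{Pass $j$} is the part of the run of $\FFDq$ that packs the $j$th copy. We write $\FFDq(D_q)$ for the number of bins that the algorithm uses, and $\OPT(D_q)$ for the minimum number of bins under C1 and C2. Likewise, $\FFD(I)$ is the number of bins that $\FFD$ uses on a set of items $I$.

Bins are ordered by the time at which they are opened. The item that opens a bin is its \emph{leader}. A \emph{weighting function} $w$ assigns a number to each item, and $w(Q)$ is the total weight of a set $Q$. Items of equal size may receive different weights.

\section{\texorpdfstring{$\FFDq$}{FFDq} Upper Bound For All Instances}
\label{sec:bound}

We begin by splitting a run of $\FFDq$ into runs of $\FFD$.

\begin{definition}
For $1\le j\le q$, let $I_j\subseteq D$ be the set of items whose $j$th copy is put into a bin opened in pass $j$.
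\end{definition}

\begin{example}
Let $D=\{0.6,0.5,0.3\}$ and $q=2$. Pass 1 creates the bins $\{0.6,0.3\}$ and $\{0.5\}$. Pass 2 opens one bin for $0.6$ and one for $0.5$, and adds $0.3$ to the second bin of pass 1. Thus $I_1=D$ and $I_2=\{0.6,0.5\}$.
\end{example}

\begin{proposition}\label{prop:split}
$\FFDq(D_q)=\sum_{j=1}^q\FFD(I_j)$.
\end{proposition}
\begin{proof}
During pass $j$, the bins opened in that pass hold only $j$th copies, so C1 forbids none of them. The items of $I_j$ arrive in non-increasing order. Each goes to the first of these bins that has room, or else opens a new one. This is the run of $\FFD$ on $I_j$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $D$ and every integer $q\ge1$,
\[
\FFDq(D_q)\le\frac{11}{9}\OPT(D_q)+\frac{55}{36}\,q .
\]
\end{theorem}

It follows from a lemma about ordinary $\FFD$.

\begin{lemma}\label{lem:weights}
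Every finite set of items $I$ has a weighting function $w$ such that
\begin{enumerate}
\item[\rm P1:] $w(I)\ge 36\,\FFD(I)-55$, and
\item[\rm P2:] $w(Q)\le44$ for every feasible set $Q\subseteq I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$ and apply the lemma to $I_j$. In an optimal packing of $D_q$, each item of $I_j$ lies in exactly $q$ bins, and the items of $I_j$ in any one bin form a feasible set. Hence
\[
q\,\bigl(36\,\FFD(I_j)-55\bigr)\le q\,w(I_j)\le44\,\OPT(D_q).
\]
Divide by $36q$, sum over $j$, and use Proposition~\ref{prop:split}.
\end{proof}

We now prove Lemma~\ref{lem:weights}. Assume that $I$ is nonempty. Until the end of the proof, bins and leaders are those of the $\FFD$ packing of $I$. Let $m=\FFD(I)$, and let $x$ be the leader of the last bin. We give weight $0$ to the items after $x$ and discard them, so that $x$ is the last item and a smallest one.

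A leader is a largest item of its bin, the leaders are non-increasing, and every large item is a leader. When a leader $t$ arrives, it fits in no existing bin, and all items packed so far are at least $t$. This gives the following fact.
\begin{enumerate}
\item[(F)] If a bin $B$ precedes the bin with leader $t$, then the items of $B$ that are at least $t$ have total size greater than $1-t$.
\end{enumerate}
In particular, every bin but the last is loaded to more than $1-x$.

\begin{proposition}
Lemma~\ref{lem:weights} holds if $x\le 2/11$ or $x>1/3$.
\end{proposition}
\begin{proof}
If $x\le2/11$, let $w(p)=44p$. Then P2 is clear, and every bin but the last weighs more than $44\cdot\frac9{11}=36$.

If $x>1/3$, give weight $36$ to each item $p$ with $p+x>1$, and weight $18$ to the others. A feasible set is a single item or at most two items of weight $18$, so P2 holds. Every bin but the last holds two items or an item of weight $36$, so P1 holds.
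\end{proof}

From now on, $2/11<x\le1/3$.

\paragraph{The weighting function.}
Define three thresholds, in this order:
\begin{itemize}
\item $\alpha$ is the smallest leader in $\bigl(\frac{1-x}{4},\frac13\bigr]$, or $\frac13$ if there is none;
\item $\beta$ is the smallest leader in $\bigl(\frac{1-\alpha}{3},\frac13\bigr]$, or $\frac13$ if there is none;
\item $\gamma$ is the smallest leader in $\bigl(\frac{1-x}{2},\frac12\bigr]$, or $1$ if there is none.
\end{itemize}
The second interval lies inside the first, since $\frac{1-\alpha}{3}\ge\frac29>\frac{1-x}{4}$. Therefore
\[
x\le\alpha\le\beta\le\tfrac13\le\tfrac{1-\beta}{2}<\gamma .
\]
The definitions also give
\begin{equation}\label{eq:thresholds}
4\alpha+x>1,\qquad 3\beta+\alpha>1,\qquad 2\gamma+x>1,
\end{equation}
and hence $\alpha>1/5$ and $\beta>1/4$.

Table~\ref{tab:weights} divides the small items into five regions $R_i$ with base weights $W_i$. Its last column follows from the minimality of $\alpha$, $\beta$ and $\gamma$.

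\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
$i$ & $R_i$: small items in & $W_i$ & a leader in $R_i$ is at most\\ \hline
$0$ & $[x,\alpha)$ & $8$ & $(1-x)/4$\\ \hline
$1$ & $[\alpha,\beta)$ & $9$ & $(1-\alpha)/3$\\ \hline
$2$ & $[\beta,\frac{1-\beta}{2}]$ & $12$ & $(1-\beta)/2$\\ \hline
$3$ & $(\frac{1-\beta}{2},\gamma)$ & $14$ & $(1-x)/2$\\ \hline
$4$ & $[\gamma,\frac12]$ & $18$ & $1/2$
\end{tabular}
\caption{Base weights for $2/11<x\le1/3$. A region may be empty.}
\label{tab:weights}
\end{table}

\begin{definition}\label{def:marked}
Suppose that a bin consists of a large item $\ell$ and exactly one other item $y$. We call $y$ \emph{marked} if
\[
y\in R_1\text{ and }\ell+2\alpha\le1,
\qquad\text{or}\qquad
y\in R_2\text{ and }\ell+\alpha+\beta\le1 .
\]
An item of $R_i$ has weight $W_i+1$ if it is marked, and $W_i$ otherwise. A large item has weight $36$ minus the weight of the other items in its bin.
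\end{definition}

\begin{lemma}\label{lem:marked}\leavevmode
\begin{enumerate}
\item[\rm(a)] A marked item $z$ satisfies $z+x>2\alpha$ if $z\in R_1$, and $z+x>\alpha+\beta$ if $z\in R_2$.
\item[\rm(b)] Let $\{\ell,y\}$ be a bin with $\ell$ large and $y\le\frac{1-\beta}{2}$. Then $\ell+z+x>1$ for every marked item $z$.
\item[\rm(c)] Any items $u\le\frac{1-\beta}{2}$ and $v<\beta$ satisfy $w(u)+w(v)\le22$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be marked, with bin $\{\ell',z\}$. By (F), $\ell'+z+x>1$. Together with Definition~\ref{def:marked}, this gives (a).

In (b) we also have $\ell+y+x>1$, which settles the case $z\ge y$. If $z<y$, then $\ell'$ was still alone in its bin when $y$ arrived. There was room for $y$ there, because $y<\frac38<2\alpha\le1-\ell'$. So $y$ went to an earlier bin, and $\ell\ge\ell'$. Thus $\ell+z+x\ge\ell'+z+x>1$.

For (c), suppose that $z\in R_1$ and $y\in R_2$ are both marked, and let $\{\ell,y\}$ be the bin of $y$. Then (b) gives $\alpha+\beta\le1-\ell<z+x<\beta+\alpha$, which is absurd. So at most one region has marked items, and $w(u)+w(v)$ is at most $13+9$ or at most $12+10$.
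\end{proof}

\paragraph{Proof of P1.}
A bin with a large item weighs exactly $36$. Let $B$ be any other bin except the last, with leader $f\in R_i$. Its load exceeds $1-x$ and its items are at most $f$. By the last column of Table~\ref{tab:weights},
\begin{equation}\label{eq:count}
B\text{ has at least }5,\,4,\,3,\,3,\,2\text{ items for }i=0,1,2,3,4\text{, respectively.}
\end{equation}
In particular, $w(B)\ge40$ if $i=0$.

For $i\ge1$, call the last bin whose leader lies in $R_i$ the \emph{transition bin} of $R_i$. Its leader $t$ is the smallest leader in $R_i$. If $B$ is not the transition bin, we apply (F) to $B$ and $t$.
\begin{itemize}
\item If $i=1$, then $\alpha<\beta\le\frac13$, so $\alpha$ is a leader and $t=\alpha$. As $1-\alpha\ge3f$, the bin $B$ has four items that are at least $\alpha$. So $w(B)\ge4\cdot9$.
\item If $i=2$, then $t=\beta$, because either $\beta$ is a leader or all items of $R_2$ equal $\frac13=\beta$. As $1-\beta\ge2f$, the bin $B$ has three items that are at least $\beta$. So $w(B)\ge3\cdot12$.
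\item If $i=3$ or $i=4$, then $1-t\ge\frac12\ge f$, so $B$ has two items that are at least $t$. By \eqref{eq:count}, $w(B)\ge14+14+8$ or $w(B)\ge18+18$, respectively.
\end{itemize}
In each case $w(B)\ge36$.

If $B$ is the transition bin of $R_1$, $R_2$, $R_3$ or $R_4$, we count $W_i$ for its leader and $8$ for each other item. By \eqref{eq:count}, it weighs at least $33$, $28$, $30$ or $26$, respectively. Finally, the last bin weighs at least $8$. Hence
\[
w(I)\ge36m-(3+8+6+10)-28=36m-55 .
\]

\paragraph{Proof of P2 for a set with a large item.}
Let $\{\ell\}\cup U$ be feasible, where $\ell$ is large and $U$ consists of small items. Let $V$ be the set of small items in the bin of $\ell$. Since $w(\ell)=36-w(V)$, we must show that
\begin{equation}\label{eq:large}
w(U)\le w(V)+8 .
\end{equation}
We may assume that $U$ is nonempty. Then $\ell+x\le1$, so $V$ is nonempty by (F), and $w(V)\ge8$. Also $|U|\le2$, because $3x>\frac12$.

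Suppose that $U=\{u\}$. If $u\notin R_4$, then $w(u)\le14$. If $u\in R_4$, then $\gamma$ is the leader of a later bin and $\ell+\gamma\le1$, so $V$ contains an item of $R_4$ by (F). Either way, \eqref{eq:large} holds.

Suppose that $U=\{u,v\}$ with $u\ge v$. Then $u<\frac12-x<\frac13$ and $v<\frac14<\beta$, so $w(U)\le22$ by Lemma~\ref{lem:marked}(c). This proves \eqref{eq:large} if $w(V)\ge14$. Otherwise $V$ is a single item $y\le\frac{1-\beta}{2}$. By Lemma~\ref{lem:marked}(b), neither $u$ nor $v$ is marked. Moreover $y+x>1-\ell\ge u+v$, so $y>u$ and $w(y)\ge w(u)$. Hence \eqref{eq:large} could fail only if $v\in R_1$ and $u,y$ lie in the same region, which is then $R_1$ or $R_2$. But in that situation $\ell+u+v\le1$ shows that $y$ is marked, and $w(U)=w(u)+9=w(y)+8$.

\paragraph{Proof of P2 for a set of small items.}
Let $Q$ consist of the small items $p_1\ge\dots\ge p_n$. Since $6x>1$, we have $n\le5$.
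\begin{itemize}
\item \textbf{Case $n\le2$.} Here $w(Q)\le36$.

\item \textbf{Case $n=3$.} If $p_2\le\frac{1-\beta}{2}$, then $w(Q)\le18+13+13=44$. Otherwise $p_3<\beta$, and $p_2<\gamma$ because $2\gamma+x>1$. So $w(Q)\le18+14+10=42$.

\item \textbf{Case $n=4$.}
\begin{itemize}
\item Let $p_1\in R_4$. Then $p_2+p_3\le1-\gamma-x<\frac{1-x}{2}<2\alpha$ by \eqref{eq:thresholds}. Hence $p_3<\alpha$ and $p_2<\frac{1-3x}{2}<\frac14<\beta$. So $w(Q)\le18+10+8+8=44$.

\item Let $p_1\in R_3$. If $p_2<\beta$, then $w(Q)\le14+3\cdot10=44$. Otherwise $p_1+p_2>\frac{1+\beta}{2}>\frac58$, and $p_3<\frac38-x<\frac15<\alpha$. So $w(Q)\le14+14+8+8=44$.

\item Let $p_1\le\frac{1-\beta}{2}$. If $p_3<\beta$, apply Lemma~\ref{lem:marked}(c) to $p_1,p_3$ and to $p_2,p_4$. Otherwise $p_1,p_2,p_3\in R_2$, and $p_i+p_4\le1-2\beta<\alpha+\beta$ for $i\le3$ by \eqref{eq:thresholds}. Hence $p_4<\alpha$, and no item of $Q$ is marked, by Lemma~\ref{lem:marked}(a). So $w(Q)=3\cdot12+8=44$.
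\end{itemize}

\item \textbf{Case $n=5$.} Here $p_1\le1-4x<\frac13$.
\begin{itemize}
\item Let $p_1\in R_2$. Since $x>\frac2{11}$, we have
\[
p_1+p_2\le1-3x<\tfrac{1-x}{4}+\tfrac14<\alpha+\beta .
\]
Hence $p_2<\alpha$, and $p_1$ is unmarked by Lemma~\ref{lem:marked}(a). So $w(Q)=12+4\cdot8=44$.

\item Let $p_1<\beta$. Each item of $Q$ has weight $8+j$ for some $j\in\{0,1,2\}$, and its size is then at least $x+j(\alpha-x)$; for $j=2$ this is Lemma~\ref{lem:marked}(a). If $w(Q)\ge44$, the total size would be at least $5x+4(\alpha-x)=4\alpha+x>1$. So $w(Q)<44$.
\end{itemize}
\end{itemize}
This completes the proof of Lemma~\ref{lem:weights}, and with it the proof of Theorem~\ref{thm:main}. \qed

\medskip
The classical worst case for $\FFD$ \cite{JDUGG74} shows that the factor cannot be lowered for any $q$.

\begin{example}\label{ex:tight}
Take capacity $100$. Let $D$ have $6n$ items of each of the sizes $51$, $27$ and $26$, and $12n$ items of size $23$. They fill $6n$ bins $\{51,26,23\}$ and $3n$ bins $\{27,27,23,23\}$ exactly, so $\OPT(D_q)=9nq$. Pass 1 of $\FFDq$ creates $6n$ bins $\{51,27\}$, $2n$ bins $\{26,26,26\}$ and $3n$ bins $\{23,23,23,23\}$. None of them has room for another item, so every pass does the same, and $\FFDq(D_q)=11nq$.
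\end{example}

\begin{remark}\label{rem:aux}
Let $D'$ be the initial segment of the sorted list $D$ that ends with the item opening the last bin of $\FFDq$. The auxiliary list $D'_q$ of \cite{Bag26} consists of $q-1$ copies of $D$ followed by $D'$. Clearly $\FFDq(D'_q)=\FFDq(D_q)$ and $\OPT(D'_q)\le\OPT(D_q)$.

Let $k$ be the number of bins opened by items outside $D'$. As $I_j\cap D'$ is an initial segment of $I_j$, we have $\FFDq(D_q)=k+\sum_j\FFD(I_j\cap D')$. Every item of $D'$ has $q$ copies in $D'_q$, so the proof of Theorem~\ref{thm:main} gives
\[
\FFDq(D'_q)\le\frac{11}{9}\OPT(D'_q)+\frac{55}{36}\,q+k .
\]
This yields the intermediate step $\FFDq(D'_q)\le\frac{11}{9}\OPT(D'_q)+3q$ of \cite{Bag26} whenever $k\le\frac{53}{36}q$. We do not prove that step for larger $k$. The weighting arguments in \cite{Bag26} also rely on such bins being few, since their tables give weight $0$ to the smallest items. Theorem~\ref{thm:main}, and hence \eqref{eq:old}, needs no assumption on $k$.
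\end{remark}

\section{Conclusion}
\label{sec:concl}

We have shown that $\FFDq$ uses at most $\frac{11}{9}\OPT(D_q)+\frac{55}{36}q$ bins on every instance, so its asymptotic ratio is exactly $11/9$ for each fixed $q$. For $q=1$ the argument is a short proof of the classical asymptotic ratio of $\FFD$.

Our additive term grows with $q$ because each pass is charged separately for its last bin and its transition bins. It remains open whether this term can be replaced by the constant $6/9$, as conjectured in \cite{BRSH24,BRSH26}.

\end{document}
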